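# The Minimal Energy of Fast Controls for Single-Input Systems on SU(1,1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the least control energy $E_T$ for reaching a fixed target diverges at short times in a controllable single-input system on $SU(1,1)$. If the control term is hyperbolic, then for every target $E_T\sim 4n^2\log^2(1/T)/(\gamma T)$. Here $\gamma$ is the squared pseudo-norm of the control term, and $n\in\{2,\dots,6\}$ is an explicit index of the target. We also compute $\sqrt{TE_T}$ up to $o(1)$, and show that for generic targets the optimal controls approach square waves with $n$ switches. For parabolic and elliptic control terms, and targets outside explicit lower-dimensional sets, the rates are $\log^4(1/T)/T^3$ and $1/(T-T_*)$, where $T_*$ is the minimal time. The constants are sharp in all three cases.

## I. Introduction

A quantum operation should be fast, and it should be driven by a weak field. The conflict between these demands is measured by the least field energy that performs the operation in a given time. We study this quantity for the system

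$$\dot X=[A+u(t)B]X,\qquad X(0)=I,\qquad A,B\in su(1,1). \tag{1}$$

For a target $X_f\in SU(1,1)$, let

$$E_T(X_f)=\inf\Big\{J(u)=\int_0^Tu^2\,dt:\ u\in L^2(0,T),\ X(T)=X_f\Big\}.$$

Wu, Li, Zhang and Tarn [1] integrated the maximum principle for every controllable pair $(A,B)$, following earlier work on $SU(2)$ [3] and on a special pair [4]. Their elliptic functions are candidates for optimality, and one example shows a numerical tradeoff between duration and energy. They give no lower bound on the energy. We prove lower bounds for all controls at the fast end of this tradeoff, and construct controls that attain them asymptotically.

As in [1], put $\alpha=2\operatorname{Tr}AB$, $\beta=2\operatorname{Tr}A^2$ and $\gamma=2\operatorname{Tr}B^2$. Write $L=\log(1/T)$. Our main result is that, for a controllable system with $\gamma>0$ and any fixed target,

$$\sqrt{\gamma\,T\,E_T(X_f)}=2n\log\frac{2nL}{e\,\omega T}+2\log\kappa+o(1)\qquad(T\to0). \tag{2}$$

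Here $\omega$ depends only on $(A,B)$. The integer $n$ counts quarter turns of $X_f$, and $\kappa$ is an explicit algebraic function of its entries. The leading coefficient therefore takes only five values, and the identity lies in the most expensive class. Table I lists all three cases.

**Table I.** Leading behavior of the minimal energy of a controllable system.

| Control term | Targets covered | $E_T\sim$ |
|---|---|---|
| hyperbolic, $\gamma>0$ | all | $4n^2L^2/(\gamma T)$ as $T\to0$ |
| parabolic, $\gamma=0$ | all outside a surface | $4L^4/(\alpha^2T^3)$ as $T\to0$ |
| elliptic, $\gamma<0$ | all outside two curves | $\Gamma^2/(\lvert\gamma\rvert(T-T_*))$ as $T\downarrow T_*$ |

For finite-dimensional linear systems the cost of fast controls grows like a pure power. This is due to Seidman [5], and Trélat and Zuazua [6] give two-term expansions. Single-input systems on compact semisimple groups have a positive controllability time [7]. In noncompact settings, strong pulses can amplify the drift. This idea goes back to Jurdjevic and Kupka [8], and related constructions give small-time controllability results for oscillators [9,10]. To our knowledge, the sharp energy was not known for $\gamma\ge0$. The case $\gamma<0$ adapts Miura's analysis of straightened planar elasticae [11] and is included for comparison.

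Section II gives normal forms. Section III proves (2) and describes the optimal controls. Section IV treats $\gamma\le0$. Section V revisits the two examples of [1], and Section VI concludes.

## II. Preliminaries

An element $M$ is hyperbolic, parabolic or elliptic according as $\operatorname{Tr}M^2$ is positive, zero or negative.

**Theorem II.1** ([2]). *System (1) is controllable if and only if $A,B$ are linearly independent and $A+uB$ is elliptic for some $u\in\mathbb R$.*

The trace form has signature $(+,+,-)$, so this condition means $\alpha^2-\beta\gamma>0$. We assume it throughout. For $\gamma\ne0$ put $\omega=\frac12\sqrt{(\alpha^2-\beta\gamma)/|\gamma|}$. Let

$$H=\frac12\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad N_+=\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad N_-=\begin{pmatrix}0&-1\\0&0\end{pmatrix},\quad R=N_++N_-.$$

Thus $R$ is the counterclockwise quarter turn.

**Lemma II.2.** *A fixed conjugation carries $SU(1,1)$ onto $SL(2,\mathbb R)$ and $A+uB$ to*

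$$\omega R+wH\ \ (\gamma>0),\qquad \begin{pmatrix}0&1\\w&0\end{pmatrix}\ \ (\gamma=0),\qquad 2\omega H+\tfrac12wR\ \ (\gamma<0).$$

*Here $w=\sqrt{|\gamma|}\,(u+\alpha/\gamma)$ if $\gamma\neq0$, and $w=\alpha u/2+\beta/4$ if $\gamma=0$.*

*Proof.* First apply the Cayley transform. If $\gamma\ne0$, then $B$ and $A-(\alpha/\gamma)B$ are orthogonal for the trace form, and one is hyperbolic while the other is elliptic. Diagonalize the hyperbolic one. The other is then off-diagonal with entries of opposite signs, and a real diagonal conjugation makes it a positive multiple of $R$. The traces determine the coefficients.

If $\gamma=0$, conjugate $B$ to $\frac\alpha2N_+$. Then $A_{12}=1$, and conjugation by some $e^{xN_+}$ removes the diagonal of $A$. ∎

From now on all matrices, including $X_f$, are written in this frame.

To reach targets exactly we use the following consequence of Brouwer's theorem, which we call the *matching principle*. Suppose continuous maps $f_T$ converge uniformly near $z_0$ to a map $f$ that is a local diffeomorphism at $z_0$. Then, for $T$ close enough to its limit, $f_T(z_T)=f(z_0)$ for some points $z_T\to z_0$.

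## III. Minimal Energy for a Hyperbolic Control Term

Let $\gamma>0$. We first define $n$ and $\kappa$.

Let $\phi_j$ be the angle through which $X_f$ turns the basis vector $e_j$. There is exactly one choice with $|\phi_1-\phi_2|<\pi/2$ and $\min(\phi_1,\phi_2)\in(0,2\pi]$. Set

$$n=2+\Big\lfloor\frac2\pi\min(\phi_1,\phi_2)\Big\rfloor,\qquad Z=R^{2-n}X_f.$$

Both turning angles of $Z$ lie in $[0,\pi)$, and the smaller is below $\pi/2$. Hence $Z_{21}\ge0\ge Z_{12}$, and we may put

$$\rho=\sqrt{-Z_{12}Z_{21}},\qquad \mu=\max(Z_{11},Z_{22})>0.$$

If $n=2$, then $\rho>0$.

Define Chebyshev polynomials by $P_{-1}=0$, $P_0=1$ and $P_{k+1}(c)=cP_k(c)-P_{k-1}(c)$, so that $P_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$. For $m\geq2$ and $r\ge0$, let

$$g_m(r)=c^mP_{m-2}(c),\quad\text{where $c$ is the largest real root of }P_{m-1}(c)=r .$$

This function is continuous and increasing. For $m\ge3$,

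$$g_m(0)=\big(2\cos(\pi/m)\big)^m=g_{m-1}(1). \tag{3}$$

The constant in (2) is

$$\kappa=g_n(\rho)/\mu>0.$$

Conjugation by $R$ exchanges $N_+$ and $N_-$, replaces $w$ by $-w$, and preserves $n,\rho,\mu$. We use this symmetry freely.

A fast control will be shown to act as a product of shears,

$$W_m(x)=e^{x_mN_\pm}\cdots e^{x_2N_-}e^{x_1N_+},$$

with alternating signs. Define continuants by $C_{i,i-2}=0$, $C_{i,i-1}=1$ and

$$C_{i,j}=x_jC_{i,j-1}-C_{i,j-2}=x_iC_{i+1,j}-C_{i+2,j}.$$

The $i$th shear equals $R^i\left(\begin{smallmatrix}x_i&1\\-1&0\end{smallmatrix}\right)R^{1-i}$. Induction gives

$$e^{\sigma H}W_m(x)=R^{m-2}\begin{pmatrix}-\nu C_{1,m}&-\nu C_{2,m}\\ C_{1,m-1}/\nu&C_{2,m-1}/\nu\end{pmatrix},\qquad \nu=e^{(-1)^m\sigma/2}. \tag{4}$$

Write $\lambda_j=C_{2,j}$. Taking determinants in (4) and shifting indices yields

$$C_{3,j}\lambda_{j-1}-C_{3,j-1}\lambda_j=1. \tag{5}$$

Consequently, if $\lambda_1,\dots,\lambda_{m-1}>0$, then

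$$x_1=\frac{C_{1,m-1}}{\lambda_{m-1}}+\sum_{j=2}^{m-1}\frac1{\lambda_{j-1}\lambda_j},\qquad x_j=\frac{\lambda_j+\lambda_{j-2}}{\lambda_{j-1}}\quad(2\le j\le m). \tag{6}$$

The first lemma is a version, for open chains, of known extremal properties of regular polygons. For closed polygons it implies Tabachnikov's inequality $\sum x_i\ge2m\cos(\pi/m)$ [12]. Porti's perimeter theorem [13] is a close geometric relative.

**Lemma III.1.** *Let $m\ge2$ and $x_i>0$. Suppose that $\lambda_1,\dots,\lambda_{m-1}>0$, $p=C_{1,m-1}\ge0$ and $q=C_{2,m}\ge0$. Then*

$$f(x):=x_1\cdots x_m\,C_{2,m-1}\ \ge\ g_m(\sqrt{pq}).$$

*Proof.* For $m=2$ this is an identity. For $m\geq3$, by slightly increasing $x_1,x_m$ and using continuity, we may assume $pq=r^2>0$.

With $r$ fixed, formula (6) with $p=r^2/\lambda_m$ parametrizes the admissible $x$ by arbitrary positive $\lambda_2,\dots,\lambda_m$. In these variables $f$ is a Laurent polynomial with positive coefficients. It is therefore convex in the variables $\log\lambda_j$, and any critical point is a global minimum.

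Let $c$ be the largest root of $P_{m-1}=r$. The point $x=(c,\dots,c)$ is admissible, and $f=g_m(r)$ there. Since $\partial C_{a,b}/\partial x_i=C_{a,i-1}C_{i+1,b}$, at this point

$$\partial_i\log f=\frac{P_{m-2}+cP_{i-2}P_{m-1-i}}{cP_{m-2}},\qquad \partial_i\log(pq)=\frac{P_{i-1}P_{m-1-i}+P_{i-2}P_{m-i}}{P_{m-1}}.$$

The numerators satisfy the same recurrence in $m$ and agree at $m=i$ and $m=i+1$, so they are equal. The two gradients are thus parallel, and the point is critical. ∎

Call $X_f=e^{\sigma H}W_m(x)$ a *factorization of length $m$* if $m\ge2$ and all $x_i>0$. Let $\nu$ be as in (4).

**Lemma III.2.**

(a) *Every factorization has $m\ge n$.*

(b) *If $m=n$, then*
$$\nu x_1\cdots x_n\ge\kappa,\qquad x_1\ge Z_{21}/\mu,\qquad \nu^2x_n\ge|Z_{12}|/\mu.$$
*Moreover, each $x_jx_{j+1}$ is at least $1$ if $n\ge3$, and equals $\rho^2$ if $n=2$.*

(c) *If $m=n+1$, put $y=x_1+\nu^2x_{n+1}$ and $\mu'=\mu+x_1|Z_{12}|$. Then $Z_{21}\le y\mu'$. If also $n\ge3$, then*
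$$\nu^{-1}y\,x_2\cdots x_n\ge g_n(0)/\mu'.$$

(d) *One of $X_f$ and $RX_fR^{-1}$ has factorizations of length $n$ with $\nu x_1\cdots x_n$ arbitrarily close to $\kappa$.*

*Proof.* (a) Follow $e_1,e_2$ continuously through the factors. The shears never turn a vector clockwise, and they turn each of $e_1,e_2$ by a positive total angle. The diagonal factor preserves the half-axes and the open quadrants. The two turning angles always differ by less than $\pi/2$, so their final values are $\phi_j+2\pi k$ with $k\ge0$. Hence, if $\theta_j$ is the angle turned by $e_2$ after $j$ shears,

$$\theta_m\ge(n-2)\pi/2. \tag{7}$$

Shear number $j+1$ fixes the directions with $\theta\in j\pi/2+\pi\mathbb Z$, and it cannot carry another direction onto or across them. Since $\theta_1=0$, we get $\theta_j<(j-1)\pi/2$ for $j\ge2$. With (7), this proves (a).

We also claim that

$$\lambda_1,\dots,\lambda_{n-1}>0\qquad\text{if } m\in\{n,n+1\}. \tag{8}$$

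By (4), $\lambda_j$ has the sign of $\cos(\theta_j-(j-1)\pi/2)$. If $\lambda_j\le0$, then $\theta_j\le(j-2)\pi/2$. The fixed directions then force $\theta_k\le(k-3)\pi/2$ for $k>j$, with strict inequality for $k\ge j+2$. For $j\le n-1$ this contradicts (7).

(b) By (4), $Z_{21}=p/\nu$, $Z_{12}=-\nu q$ and $Z_{22}=\lambda_{n-1}/\nu$. Thus $p,q\geq0$, $pq=\rho^2$ and $\nu\ge\lambda_{n-1}/\mu$. The first claim follows from (8) and Lemma III.1. The others follow from (6).

(c) Now (4) reads

$$Z=-\begin{pmatrix}C_{1,n}/\nu&C_{2,n}/\nu\\ \nu C_{1,n+1}&\nu C_{2,n+1}\end{pmatrix}.$$

The recurrences give $C_{3,n}=\nu(Z_{11}+x_1|Z_{12}|)$, and then

$$Z_{21}+\nu C_{3,n-1}=x_1Z_{22}+\nu^2x_{n+1}(Z_{11}+x_1|Z_{12}|)\le y\mu'. \tag{9}$$

We have $C_{3,1}=0$, while $C_{3,j}>0$ for $2\le j\le n-1$ by (5) and (8). This proves the first claim.

Let $n\geq3$. Since $\lambda_n=-\nu Z_{12}\ge0$, identity (5) gives $C_{2,n-1}C_{3,n}\ge1$. Lemma III.1 applied to $(x_2,\dots,x_n)$, together with (3), yields

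$$x_2\cdots x_nC_{3,n-1}\ge g_{n-1}(1)=g_n(0).$$

Combining this with (9) proves the second claim.

(d) By symmetry assume $Z_{22}=\mu$. Let $c$ be the largest root of $P_{n-1}=\rho$. For $a>0$ take $x=(ca,c/a,ca,\dots)$ and $\nu=\lambda_{n-1}/\mu$. Then

$$pq=\rho^2,\qquad p/\lambda_{n-1}=a\rho/P_{n-2}(c),\qquad \nu x_1\cdots x_n=\kappa .$$

If $\rho>0$, choose $a$ so that $p/\lambda_{n-1}=Z_{21}/\mu$. Three entries of the matrix in (4) then agree with $Z$, and the determinant fixes the fourth.

If $\rho=0$, then $n\ge3$ and $p=q=0$. Increase $x_1$ by $Z_{21}/\mu$ and $x_n$ by $\mu|Z_{12}|/\lambda_{n-1}^2$. This gives a factorization of $X_f$ with

$$\nu x_1\cdots x_n=\kappa\Big(1+\frac{Z_{21}}{\mu ca}\Big)\Big(1+\frac{a\mu|Z_{12}|}{c}\Big).$$

At most one of $Z_{12},Z_{21}$ is nonzero, so it suffices to let $a\to0$ or $a\to\infty$. ∎

For a real function $s$ on an interval $I$, put $\mathcal F_I(s)=\frac12\int_I(1+s'^2)$. The next lemma is a one-dimensional inequality of Onofri type (compare [14]). We include a proof to fix the constant.

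**Lemma III.3.** *For $I=[a,b]$ and $s\in H^1(I)$,*

$$\mathcal F_I(s)\ge2\log\int_Ie^s-s(a)-s(b)-2.$$

*Proof.* Let $M=\int_Ie^s$ and $r(\tau)=M^{-1}\int_a^\tau e^s$. Expanding $(s'-1+2r)^2\geq0$ gives

$$\tfrac12(1+s'^2)\ge s'(1-2r)+2r(1-r).$$

Integrate by parts and use $s=\log M+\log r'$:

$$\mathcal F_I(s)\ge2\log M-s(a)-s(b)+2\int_I\big[r'\log r'+r(1-r)\big].$$

Since $y\log y+z\ge y(1+\log z)$ for $y,z>0$, the last integral is at least $\int_0^1[1+\log(r(1-r))]\,dr=-1$. ∎

**Theorem III.4.** *If (1) is controllable and $\gamma>0$, then (2) holds for every fixed target $X_f$.*

*Proof.* Put $\mathcal E=(T\int_0^Tw^2)^{1/2}$. Since $\mathcal E=\sqrt{\gamma TJ(u)}+O(T)$, it suffices to estimate $\mathcal E$.

For any $\ell>0$, set

$$\tau=\ell t/T,\qquad s(\tau)=\int_0^tw,\qquad \epsilon=\omega T/\ell,\qquad X=e^{sH}Y.$$

On $[0,\ell]$ the system becomes

$$Y'=\epsilon\,(e^sN_++e^{-s}N_-)Y,\qquad s(0)=0,\qquad \mathcal E^2=\ell\int_0^\ell s'^2. \tag{10}$$

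Write $\mathcal F=\mathcal F_{[0,\ell]}(s)$. Then $\mathcal E\le\mathcal F$ always, and $\mathcal F\le\ell$ whenever $\ell\ge\mathcal E$. Let $s_i$ denote the function $(-1)^{i+1}s$.

*Step 1: the upper bound.* Fix a factorization from Lemma III.2(d), and let $(x,\sigma)$ range over a small neighborhood of its parameters. Put

$$\Lambda=\log\frac{2nL}{\omega T},\qquad a_i=\Lambda+\log x_i,\qquad b_i(\tau)=2\log\frac{\cosh(a_i/2)}{\cosh(\tau/2)}.$$

Form $s$ by concatenating the arches $(-1)^{i+1}b_i$ on $[-a_i,a_i]$, for $i=1,\dots,n$. Lengthen or shorten the last arch so that it ends at the value $\sigma$. Its right endpoint is then $a_n+2\log\nu+o(1)$.

The total length is $\ell=2n\Lambda+O(1)$, so $\epsilon e^\Lambda\to1$. On the $i$th arch,

$$\epsilon\int e^{b_i}\to x_i,\qquad \epsilon\int e^{-b_i}=O(T).$$

Hence $X(T)\to e^{\sigma H}W_n(x)$, uniformly in the parameters. The limit is a local diffeomorphism in $(x_{n-1},x_n,\sigma)$, because $e^{\sigma H}e^{yN_\mp}e^{xN_\pm}$ is a coordinate chart. The matching principle therefore gives a control reaching the target exactly, for every small $T$.

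Finally, $\frac12(1+b_i'^2)=1-\frac12\operatorname{sech}^2(\tau/2)$, so

$$\mathcal E\le\mathcal F=2n(\Lambda-1)+2\log(\nu x_1\cdots x_n)+o(1).$$

This proves the upper bound in (2).

*Step 2: every competitive control gives a factorization.* Consider a sequence $T\to0$ and controls reaching $X_f$ with $\mathcal E\le2nL+o(L)$. Take $\ell=\max(1,\mathcal E)$. Then $\int s'^2\le\ell$, and

$$\int|s'|\le\mathcal F\le\ell\le2nL+o(L). \tag{11}$$

Put $D=1.99L$. Suppose that $s$ never rises by $D$ on an interval $S$. Then

$$\epsilon^2\iint_{\tau<\tau';\ \tau,\tau'\in S}e^{s(\tau')-s(\tau)}\le\omega^2T^2e^D=:\delta\to0 .$$

Only alternating products survive in the Dyson series of the propagator $U$ of (10) over $S$. Each consecutive pair in which $N_-$ acts before $N_+$ contributes a factor at most $\delta$. Summing geometric series gives

$$U_{22}=1+O(\delta),\quad U_{21}=(1+O(\delta))\,\epsilon\!\int_Se^s,\quad -U_{12}=(1+O(\delta))\,\epsilon\!\int_Se^{-s}.$$

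We thus have the exact identity

$$U=e^{yN_-}e^{\sigma'H}e^{xN_+},\qquad x=\frac{U_{21}}{U_{22}},\quad y=-\frac{U_{12}}{U_{22}},\quad \sigma'=O(\delta). \tag{12}$$

The symmetric statement holds if $s$ never falls by $D$.

If the oscillation of $s$ were less than $D$, then (12) would give a factorization of length 2 with $x_1x_2=O(\delta)$. Parts (a) and (b) of Lemma III.2 exclude this for small $T$.

There are therefore points $\tau_1<\dots<\tau_m$, with $m\ge2$, between which the increments of $s$ alternate in sign and have sizes $h_i\ge D$. Choose $m$ maximal, and then choose the points to maximize $\sum h_i$. By symmetry and passage to a subsequence, assume that the first increment is negative and that $m$ is constant.

Put $\tau_0=0$ and $\tau_{m+1}=\ell$. Maximality of the sum shows that $\tau_i$ maximizes $s_i$ on $[\tau_{i-1},\tau_{i+1}]$. Maximality of $m$ then shows that the oscillation is less than $D$ on the two end intervals $[0,\tau_1]$ and $[\tau_m,\ell]$.

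Let $S_i=[\tau_i,\tau_{i+1}]$ for $1\le i<m$, with the end intervals attached to $S_1$ and $S_{m-1}$ respectively. On $S_i$, the function $s$ stays between $s(\tau_i)$ and $s(\tau_{i+1})$. Also, $s_i$ never rises by $D$ there, since such a rise would supply two more alternating points.

Apply (12) on each $S_i$ and move the diagonal factors to the left. With $S_0=S_m=\emptyset$, we obtain

$$X_f=e^{\sigma H}W_m(x),\qquad x_i=(1+o(1))\,\epsilon\int_{S_{i-1}\cup S_i}e^{s_i},\qquad 2\log\nu=-s_m(\ell)+o(1). \tag{13}$$

Lemma III.2(a) gives $m\ge n$. Since $n\le6$, the bound $(m-1)D\le2nL+o(L)$ gives $m\le n+1$.

*Step 3: separating the shears in time.* If $m=n$, then (13) gives $x_ix_{i+1}\le(1+o(1))\omega^2T^2e^{h_i}$. By Lemma III.2(b),

$$h_i\ge2L-O(1). \tag{14}$$

If $m=n+1$, then (11) bounds the variation on the end intervals by $0.07L$. In either case, $s$ stays at distance at least $L/200$ from $s(\tau_2)$ on $[0,\tau_1]$, and from $s(\tau_{m-1})$ on $[\tau_m,\ell]$.

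A rise of $s_i$ by $h$ inside $[\tau_i,\tau_{i+1}]$ adds $2h$ to the variation. By (11) and $m\geq n$, such a rise has $h\le1.1L$.

For $1\le i<m$, let $t_i$ be the first time after $\tau_i$ at which $s_i=s_i(\tau_{i+1})+L/2$. Then $s_i\le s_i(\tau_i)-0.39L$ on $[t_i,\tau_{i+1}]$. Put $t_0=0$, $t_m=\ell$ and $I_i=[t_{i-1},t_i]$. We have shown that

$$s_i\le s_i(\tau_i)-L/200\quad\text{on }(S_{i-1}\cup S_i)\setminus I_i.$$

Because $\int s'^2\le\ell$, the function $s$ needs time at least $1/\ell$ to change by 1. Hence $\int_{I_i}e^{s_i}\ge e^{s_i(\tau_i)-1}/\ell$. As $\ell^2e^{-L/200}\to0$, it follows that

$$x_i=(1+o(1))\,\epsilon\int_{I_i}e^{s_i}. \tag{15}$$

*Step 4: the lower bound.* Suppose $m=n$. Apply Lemma III.3 to $s_i$ on $I_i$ and add. The interior boundary terms cancel, leaving

$$\mathcal F\ge2n\log\frac1{e\epsilon}+2\log(\nu x_1\cdots x_n)-o(1).$$

The product is at least $\kappa$ by Lemma III.2(b).

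Suppose $m=n+1$. The bound on the end intervals gives $y=x_1+\nu^2x_{n+1}=O(T^{0.93})$. Lemma III.2(c) then forces $Z_{21}=0$. Thus $\rho=0$, $n\ge3$ and $\mu'\to\mu$.

Join the function $s_m-s_m(\ell)$ on $I_m$ to the function $s$ on $I_1$, in that order. Both vanish at the junction. Apply Lemma III.3 to the joined function, and to $s_i$ on $I_i$ for $2\le i\le n$. The sum is

$$\mathcal F\ge2n\log\frac1{e\epsilon}+2\log(\nu^{-1}y\,x_2\cdots x_n)-o(1).$$

The product is at least $\kappa-o(1)$ by Lemma III.2(c).

In both cases,

$$\ell\ge2n\log\frac{\ell}{e\omega T}+2\log\kappa-o(1).$$

Since $\ell\ge1$, this first gives $\ell\ge2nL-O(1)$, so $\ell=\mathcal E$. Substituting that estimate on the right gives the lower bound in (2). ∎

**Corollary III.5.** *In Theorem III.4, suppose $\rho>0$; this holds whenever $X_f$ has no zero entry. Let $u_T$ reach $X_f$ at time $T$ with $J(u_T)=(1+o(1))E_T$. Then, for a suitable sign depending on $T$,*

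$$\pm\frac{\sqrt\gamma\,T}{2nL}\,u_T(Tt)\longrightarrow\operatorname{sgn}\cos(n\pi t)\quad\text{in }L^2(0,1).$$

*Proof.* Steps 2–4 apply, and $m=n$ because $\rho>0$. Lemma III.2(b) and (13) give $s(\tau_1)\ge L-O(1)$ and $s_n(\tau_n)-s_n(\ell)\ge L-O(1)$.

Let $\chi=(-1)^i$ on $(\tau_i,\tau_{i+1})$, for $0\le i\le n$. By these bounds and (14), the integrals of $\chi s'$ over the successive intervals are at least $L,2L,\dots,2L,L$, up to $O(1)$. Thus (11) gives

$$\tfrac12\int(s'-\chi)^2=\mathcal F-\int\chi s'=o(L).$$

By Cauchy–Schwarz and (11), the intervals have lengths $L,2L,\dots,2L,L$, up to $o(L)$. Since $s'=Tw/\ell$, the claim follows. ∎

*Remark.* By Theorem III.4 the identity is reachable at every small time, and hence at every positive time. By concatenation, so is every target. For $\gamma>0$ this corrects the assertion in Section III B of the arXiv version of [2] that a single-input system is never strongly controllable.

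## IV. Minimal Energy for Parabolic and Elliptic Control Terms

### 1. Case $\gamma=0$

Write $X_{ij}$ for the entries of $X_f$. Define

$$h(z)=\tfrac12\Big(z^2-|z-1|\sqrt{z^2+2z+3}\Big).$$

Then $h^2-z^2h+z=3/4$, and $h(z)=1/z+O(z^{-2})$ at infinity. Elementary integration gives

$$c_0:=-\int_0^1h=\operatorname{arsinh}\sqrt2-\operatorname{arsinh}\frac1{\sqrt2}-\frac16,\qquad c_1:=-\lim_{M\to\infty}\int_{-M}^Mh=2\operatorname{arsinh}\sqrt2 .$$

**Theorem IV.1.** *Let (1) be controllable with $\gamma=0$, and let $X_{12}\ne0$. Put $j=0$ if $X_{12}>0$, and $j=1$ otherwise. Then, as $T\to0$,*

$$\big(\tfrac14\alpha^2T^3E_T\big)^{1/4}=\log\frac{2|X_{12}|L}{T}+2c_0+jc_1+o(1).$$

*Proof.* It suffices to estimate $\mathcal E=(T^3\int w^2)^{1/4}$, which differs from $(\alpha^2T^3J/4)^{1/4}$ by $O(T)$.

For $\ell>0$ put $k=\ell/T$, $\tau=kt$ and $v=w/k^2$. The system becomes $y''=vy$ on $[0,\ell]$, with required transfer matrix

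$$X^{(k)}=\begin{pmatrix}X_{11}&kX_{12}\\X_{21}/k&X_{22}\end{pmatrix}.$$

Let $\mathcal G=\frac14\int(3+v^2)$. Since $\mathcal E^4=\ell^3\int v^2$, we have $\mathcal E\le\mathcal G$, and $\mathcal G\le\ell$ whenever $\ell\ge\mathcal E$.

For a nonzero solution put $z=y'/y$ and $\Phi=\log|y|+\int_0^zh$. Away from the zeros of $y$,

$$\Phi'=\tfrac14(3+v^2)-\big(\tfrac v2-h(z)\big)^2.$$

At each zero, $\Phi$ jumps by $-c_1$. Therefore, if $y(a)y(b)\neq0$,

$$\mathcal G_{[a,b]}=\Phi(b)-\Phi(a)+c_1\,\#\{\text{zeros of $y$ in }(a,b)\}+\int_a^b\big(\tfrac v2-h(z)\big)^2. \tag{16}$$

*Lower bound.* Take $\ell=\max(1,\mathcal E)$. We prove

$$\ell\ge\log(2k|X_{12}|)+2c_0+jc_1-o(1), \tag{17}$$

and for this we may assume $\ell\le\log k+O(1)$.

Let $y$ have data $(0,1)$ at $0$, so that it has data $(kX_{12},X_{22})$ at $\ell$. Let $\tilde y$ have data $(0,-1)$ at $\ell$, so that it has data $(kX_{12},-X_{11})$ at $0$. Their Wronskian is $\tilde yy'-y\tilde y'=kX_{12}$.

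With $\chi=2yy'/(y^2+y'^2)\in[-1,1]$, we have

$$\big(\log\sqrt{y^2+y'^2}\big)'=\tfrac12(1+v)\chi\le\tfrac14(3+v^2)-\tfrac12(1-\chi).$$

Integration shows that $\ell\ge\log k-O(1)$ and $\int(1-\chi)=O(1)$. The same holds for $\tilde y$ in reversed time. Hence there is a time $\tau_*$ at which $y'/y\to1$ and $\tilde y'/\tilde y\to-1$. At that time, $y\tilde y=kX_{12}/(2+o(1))$.

Apply (16) to $y$ on $[\tau_*,\ell]$, and in reversed time to $\tilde y$ on $[0,\tau_*]$. If neither solution has a zero on its interval, then $y(\tau_*)\tilde y(\tau_*)>0$, which forces $X_{12}>0$. There are thus at least $j$ zeros, and adding gives (17). Finally, $k=\ell/T$ and $\ell\ge L-O(1)$.

*Upper bound.* Fix $\eta>0$. Start from $(y,y')=(1,1)$. Use the feedback $v=2h(z)$, except in small neighborhoods of $z=1$ and $z=0$, where we use $v=-1$. Then $z$ decreases around the projective line. Stop at $z=0$ after $i$ zeros of $y$, for $i=0,1$.

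By (16), this gives fixed controls $v_i$, with propagators $Q_i$, such that

$$Q_i\binom11=\binom{q_i}0,\qquad(-1)^iq_i>0,\qquad\mathcal G\le\log|q_i|+c_0+ic_1+\eta .$$

Reversing a control in time exchanges the diagonal entries of its propagator. Apply the reverse of $v_0$, then $v=1$ for time $r$, and then $v_j$. The resulting propagator is

$$Y_r=\tfrac12q_0q_je^r\begin{pmatrix}0&1\\0&0\end{pmatrix}+e^{-r}Q,$$

where $Q$ is a constant matrix.

For large $k$, choose $r=r(k)$ continuously so that $Y_r$ and $X^{(k)}$ have the same Frobenius norm. They then have the same singular values, and $\frac12|q_0q_j|e^r\sim k|X_{12}|$. Divided by their norm, they tend to the same rank-one matrix. Their singular value decompositions therefore give

$$X^{(k)}=e^{-\theta_1R}\,Y_r\,e^{-\theta_0R},$$

with continuous $\theta_i(k)\to0$. The control begins and ends with $v=-1$, which generates $-R$. Changing the lengths of those two pieces by $\theta_0,\theta_1$ reaches $X^{(k)}$ exactly, with

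$$\mathcal G\le\log(2k|X_{12}|)+2c_0+jc_1+2\eta+o(1).$$

The duration $\ell(k)=\log k+O(1)$ is continuous. Hence $T=\ell(k)/k$ takes every small value, and $k\sim L/T$. Letting $\eta\to0$ completes the proof. ∎

### 2. Case $\gamma<0$

Write $X_f=e^{\psi_1R/2}e^{rH}e^{\psi_0R/2}$ with $r\ge0$, and put

$$T_*=\frac r{2\omega},\qquad G(\psi)=\int_0^{|\psi|}\sqrt{1-\cos\theta}\,d\theta,\qquad\Gamma=\min\big(G(\psi_0)+G(\psi_1)\big).$$

The minimum runs over all such decompositions. Reading a minimal time from the Cartan decomposition is standard [15]. The energy argument follows the phase-transition method of [11].

**Theorem IV.2.** *Let (1) be controllable with $\gamma<0$. Suppose that $r>0$ and $X_f\ne e^{rH}$. Then $E_T=\infty$ for $T<T_*$, and*

$$|\gamma|\,(T-T_*)\,E_T\to\Gamma^2>0\qquad(T\downarrow T_*).$$

*Proof.* The quantity $(T-T_*)\int w^2$ is invariant under rescaling time, so take $2\omega=1$. Fix a minimizing pair $(\psi_0,\psi_1)$, and write $X(t)e^{-\psi_0R/2}=e^{\theta R/2}e^{aH}e^{bN_-}$. Then

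$$\dot\theta=w-\sin\theta,\qquad\dot a=\cos\theta,\qquad\dot b=e^{-a}\sin\theta,$$

with initial value $(-\psi_0,0,0)$. The target conditions are

$$\theta(T)\in\psi_1+4\pi\mathbb Z,\qquad\int_0^T(1-\cos\theta)=T-r=:\delta,\qquad b(T)=0 .$$

They require $\delta\ge0$. Note also that $\|w\|_2=\|\dot\theta\|_2+O(1)$.

As $\delta\to0$, the path $\theta$ comes within $o(1)$ of some $2\pi k$. The pair $(\psi_0+2\pi k,\theta(T)-2\pi k)$ also decomposes $X_f$. Hence

$$\sqrt\delta\,\|\dot\theta\|_2\ge\int|\dot\theta|\sqrt{1-\cos\theta}\ge\Gamma-o(1).$$

Conversely, fix $\eta>0$. Choose compactly supported profiles $\vartheta_0,\vartheta_1$ on $[0,\infty)$, starting at $-\psi_0$ and $\psi_1$, with

$$\int(\vartheta_i'^2+1-\cos\vartheta_i)\le2G(\psi_i)+\eta.$$

They are obtained by moving to $0$ at speed $\sqrt{1-\cos\vartheta}+\eta'$ with $\eta'$ small. Put $K=\sum_i\int\vartheta_i'^2$ and $V=\sum_i\int(1-\cos\vartheta_i)>0$, so that $KV\le(\Gamma+\eta)^2$. Take

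$$\theta(t)=\vartheta_0\Big(\frac t{\delta\lambda}\Big)+\vartheta_1\Big(\frac{T-t}{\delta\lambda}\Big)+\delta\zeta\sin\frac{\pi t}T .$$

Locally uniformly in $\lambda>0$ and $\zeta\in\mathbb R$,

$$\delta^{-1}\Big(\int_0^T(1-\cos\theta),\ b(T)\Big)\to(V\lambda,\ c\lambda+c'\zeta),$$

where $c$ is a constant and $c'=\int_0^re^{-t}\sin(\pi t/r)\,dt>0$. The matching principle gives an exact solution with $\lambda\to1/V$ and $\zeta$ bounded. For it, $\delta\int\dot\theta^2\to KV$. Let $\eta\to0$. ∎

## V. Examples

We use the generators $K_x,K_y,K_z$ of [1]. They are orthogonal for the form $2\operatorname{Tr}(MN)$, with squares $1,1,-1$.

*Example 1.* Let $A=K_x+2K_z$, $B=K_x$ and $X_f=e^{\theta K_z}$ with $0<\theta\le4\pi$. Here $\gamma=\omega=1$, and the target becomes $e^{\theta R/2}$. Thus $n=2+\lfloor\theta/\pi\rfloor$, and Theorem III.4 gives the following limits.

| $\theta$ | $(0,\pi)$ | $[\pi,2\pi)$ | $[2\pi,3\pi)$ | $[3\pi,4\pi)$ | $4\pi$ |
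|---|---|---|---|---|---|
| $\lim TE_T/L^2$ | 16 | 36 | 64 | 100 | 144 |

All five classes occur along this one subgroup. The last entry corresponds to the identity, for which $\kappa=27$.

*Example 2.* Let $A=K_z$, $B=-K_x+K_y$ and $X_f=e^{2B}$. This is the example in which [1] observed the tradeoff. Here $\gamma=2$, $\omega=1/2$, $n=6$ and $\kappa=27e^{-\sqrt2}$. Hence

$$\sqrt{2TE_T}=12\log\frac{24L}{eT}+6\log3-2\sqrt2+o(1),\qquad E_T\sim\frac{72\log^2(1/T)}T .$$

The constant pulse $u=2/T$ has energy $4/T$ and misses the target by only $O(T)$. Removing that error multiplies the required energy by $(18+o(1))\log^2(1/T)$.

## VI. Conclusion

For a controllable single-input system on $SU(1,1)$ and a generic target, the type of the control term determines how the energy of fast controls diverges. In the hyperbolic case the result covers every target. The leading coefficient is fixed by the least number of shears in a factorization of the target, and the constant term by a sharp inequality for continuants.

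The estimates are for fixed targets and are not claimed to be uniform. We have not treated the exceptional targets of Theorems IV.1 and IV.2, or the uniqueness of optimal controls.
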